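# A Short Proof of Local Convergence for Sequential Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of the local convergence theorem of Fares, Noll and Apkarian for *sequential semidefinite programming* (SSDP). As in their work, the data are $\mathcal C^2$, the order cone is an arbitrary closed convex cone, the constraint derivative is onto at the solution, and the second order sufficient condition holds. Strict complementarity is not assumed. One inequality, tested at one explicit point, shows that the tangent problem has a nearby local solution and bounds the error of every nearby Kuhn-Tucker pair. Superlinear convergence follows for convergent Hessian approximations. The quadratic rate, obtained when the Hessian error is of the order of the iteration error, needs slightly more than $\mathcal C^2$ data. We give a counterexample to the printed statement and the exact additional condition, which holds for Lipschitz second derivatives.

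**Key words:** Sequential semidefinite programming, cone constraints, quasi-Newton methods, superlinear convergence, second order sufficient condition.

## 1 Introduction

Nonlinear semidefinite programs, and classical nonlinear programs as well, are instances of

$$
(P)\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g_E(x)=0,\quad g_I(x)\in K^0.\end{array}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $g=(g_E,g_I):\mathbb R^n\to\mathbb R^m\times\mathbb R^p$ are of class $\mathcal C^2$, and $K^0$ is the polar of a closed convex cone $K\subset\mathbb R^p$. At an iterate $x^k$, the SSDP method linearizes $g$ and minimizes a quadratic model of the objective. The Hessian $M^k$ of the model approximates that of the Lagrangian.

The basic local result is Theorem 9 of Fares, Noll and Apkarian [5]. It concerns a Kuhn-Tucker pair $(\bar x,\bar\lambda)$ at which $g'(\bar x)$ has maximal rank and the Hessian $H$ of the Lagrangian is positive on critical directions. If the starting pair is close to $(\bar x,\bar\lambda)$, and the $M^k$ stay close to $H$ and tend to $H$, then the iteration is well defined and converges superlinearly. The theorem also asserts a quadratic rate when $M^k-H$ is of the order of the current error. This last assertion needs an amendment.

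**Example 1.** On $\mathbb R^3$ let
$$f(x)=\tfrac12\|x\|^2+\tfrac25|x_1|^{5/2},\qquad g_E(x)=x_2,\qquad g_I(x)=x_3,\qquad K=\mathbb R_+ .$$
The data are $\mathcal C^2$, and all hypotheses hold at $(\bar x,\bar\lambda)=(0,0)$, where $H=I$. With $M^k=H$, each subproblem has the unique solution
$$x^{k+1}=\big(-\operatorname{sign}(x_1^k)\,|x_1^k|^{3/2},\,0,\,0\big),\qquad \lambda^{k+1}=0.$$
For $0<|x^0_1|<1$ the order of convergence is exactly $3/2$. □

Theorem 3 below proves the existence and superlinear convergence statements of [5] under the original hypotheses. It proves the quadratic statement in exactly those cases in which it is true.

The proof in [5] is modeled on Bonnans's analysis of the polyhedral case [2]. It combines an error bound for the perturbed nonlinear Kuhn-Tucker system with Robinson's stability theorems [12], which supply solutions of the subproblems. Freund, Jarre and Vogelbusch [6] found a more elementary route for the semidefinite cone, but it requires strict complementarity. Further approaches [7, 9, 11, 13] are discussed in Section 4.

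Our argument stays inside a single subproblem. We move $\bar x$ by a second order amount to a point $z$ at which the *linearized* constraint takes exactly the value $g(\bar x)$. We then compare candidate solutions with $z$. This has three benefits:

- The same estimate gives existence of the step and the rate of convergence.
- No sensitivity theorem, implicit function theorem or structure theory of the cone is used. Besides calculus, we need only the projection onto a closed convex cone.
- The new error is bounded in terms of the old *primal* error, so primal superlinear convergence needs no additional argument.

Section 2 fixes the setting. Section 3 contains the entire proof, and Section 4 compares it with earlier ones and credits the ideas it borrows.

## 2 The Tangent Problem

Put $C=\{0\}\times K^0$, so that $C^0=\mathbb R^m\times K$ and the constraints read $g(x)\in C$. Call $(y,\lambda)$ *complementary* if $y\in C$, $\lambda\in C^0$ and $\langle y,\lambda\rangle=0$. Equivalently,

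$$
y\in C\quad\text{and}\quad\langle\lambda,c-y\rangle\le0\ \text{ for all }c\in C, \tag{1}
$$

as one sees by taking $c=0$ and $c=2y$. We use Moreau's decomposition [10]: every vector $\xi$ is the sum $w+\nu$ of a complementary pair $(w,\nu)$, where $w$ is the projection of $\xi$ onto $C$.

The Lagrangian is $L(x;\lambda)=f(x)+\langle g(x),\lambda\rangle$, and primes denote derivatives in $x$. We fix a Kuhn-Tucker pair $(\bar x,\bar\lambda)$, which means that $L'(\bar x;\bar\lambda)=0$ and $(g(\bar x),\bar\lambda)$ is complementary. We write

$$
\bar y=g(\bar x),\qquad A=g'(\bar x),\qquad H=L''(\bar x;\bar\lambda),\qquad \tau(x)=L'(x;\bar\lambda)-H(x-\bar x).
$$

By Taylor's formula, $\tau(x)=o(\|x-\bar x\|)$.

For a point $x$ and a symmetric matrix $M$, the *tangent problem* in the unknown $u=x+\Delta x$ is

$$
T(x,M)\qquad \begin{array}{ll}\text{minimize} & q(u)=\langle f'(x),u-x\rangle+\tfrac12\langle u-x,M(u-x)\rangle\\ \text{subject to} & G(u)=g(x)+g'(x)(u-x)\in C.\end{array}
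$$

Its Kuhn-Tucker pairs $(u,\mu)$ are defined by

$$
q'(u)+g'(x)^*\mu=0,\qquad (G(u),\mu)\text{ complementary}. \tag{2}
$$

An SSDP step takes such a pair of $T(x^k,M^k)$ as $(x^{k+1},\lambda^{k+1})$. We keep the notion of criticality used in [5].

**Definition.** A direction $h\ne0$ is *critical* if $g_E'(\bar x)h=0$ and there are $t_j\to0^+$, $h^j\to h$, $v^j=o(t_j)$ and $\lambda_I^j\to\bar\lambda_I$ with $\lambda^j_I\in K$, such that
$$
g_I(\bar x+t_jh^j)-v^j\in K^0,\qquad \langle g_I(\bar x+t_jh^j)-v^j,\lambda_I^j\rangle=0. \qquad\square
$$

The hypotheses are:

- **(H1)** $A$ is onto.
- **(H2)** $\langle h,Hh\rangle>0$ for every critical direction $h$.

**Remark.** Condition (H1) is the sense in which "maximal rank" is used in the proofs of [5]. Full column rank would not do. For $g_E(x)=(x,x+x^2)$ on $\mathbb R$, the tangent problem is infeasible at every $x\neq0$. □

Since $M$ may be indefinite, the theorem can only concern nearby solutions of the tangent problem. These are the solutions provided by [5, Lemma 8].

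**Example 2.** Minimize $\frac12(x_1^2+x_2^2)+3x_1x_2-x_1-2x_2$ subject to $-x\in\mathbb R^2_-$. Both hypotheses hold at $\bar x=(1,0)$, $\bar\lambda=(0,1)$. For $M=H$ the tangent problem is the original problem up to a constant. It has a second, lower, local minimum at $(0,2)$. □

Given $\rho>0$, we therefore call a Kuhn-Tucker pair $(u,\mu)$ of $T(x,M)$ *short* if $\|u-x\|\le\rho$. No restriction is placed on $\mu$.

## 3 Local Convergence of SSDP

We first turn (H2) into an inequality which tolerates errors in $A$ and $H$.

**Lemma 1.** *Suppose (H2) holds. Then there is $\alpha>0$ such that*

$$
\langle s,Ms\rangle-\langle\bar\lambda,Bs\rangle\ \ge\ \alpha\|s\|^2 \tag{3}
$$

*whenever $\bar y+Bs\in C$ and $\|s\|$, $\|B-A\|$, $\|M-H\|$ are all at most $\alpha$.*

**Proof.** Suppose the claim fails for every $\alpha=1/j$. Since $\langle\bar\lambda,\bar y\rangle=0$, we obtain $B_j\to A$, $M_j\to H$ and $s^j\neq0$ with $t_j=\|s^j\|\to0$, such that $y^j=\bar y+B_js^j\in C$ and
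$$
\langle s^j,M_js^j\rangle-\langle\bar\lambda,y^j\rangle<t_j^2/j .
$$
Along a subsequence, $h^j=s^j/t_j$ tends to a unit vector $h$. As $\langle\bar\lambda,y^j\rangle\le0$, the last inequality gives
$$
\langle h,Hh\rangle\le0\qquad\text{and}\qquad\langle\bar\lambda,y^j\rangle=\mathcal O(t_j^2).
$$
We contradict (H2) by showing that $h$ is critical.

The equality part of $B_js^j$ vanishes, so $g_E'(\bar x)h=0$. By Moreau's decomposition, $y^j+t_j\bar\lambda=w^j+t_j\lambda^j$ with $(w^j,\lambda^j)$ complementary. Since $\langle y^j,\lambda^j\rangle\le0$, $\langle w^j,\bar\lambda\rangle\le0$ and $\langle w^j,\lambda^j\rangle=0$,
$$
t_j\|\lambda^j-\bar\lambda\|^2=\langle y^j-w^j,\lambda^j-\bar\lambda\rangle\le-\langle y^j,\bar\lambda\rangle=\mathcal O(t_j^2).
$$
Hence $\lambda^j\to\bar\lambda$, and $y^j-w^j=t_j(\lambda^j-\bar\lambda)=o(t_j)$. Also $g(\bar x+t_jh^j)=y^j+o(t_j)$. The definition of criticality is therefore met with $v^j=g_I(\bar x+t_jh^j)-w_I^j$. □

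Next we analyze one step. Its error is controlled by

$$
\omega(x,M)=\|\tau(x)\|+\|M-H\|\,\|x-\bar x\|+\|x-\bar x\|^2 .
$$

**Lemma 2.** *Suppose (H1) and (H2) hold. Then there are $\rho,\delta_0,\kappa>0$ such that, for $\|x-\bar x\|<\delta_0$ and $\|M-H\|<\delta_0$:*

1. *$T(x,M)$ has a short Kuhn-Tucker pair $(u,\mu)$ in which $u$ is a local minimizer.*
2. *Every short Kuhn-Tucker pair satisfies $\|u-x\|<\rho$ and*

$$
\|u-\bar x\|+\|\mu-\bar\lambda\|\le\kappa\,\omega(x,M). \tag{4}
$$

**Proof.** Take $\alpha$ from Lemma 1 and let $\rho=\alpha/2$. All $\mathcal O$-terms below are uniform for $x$ near $\bar x$ and $\|M-H\|\le\alpha$.

1) *The comparison point.* By (H1), for $x$ near $\bar x$ the matrix $B=g'(x)$ has the uniformly bounded right inverse $R=B^*(BB^*)^{-1}$. Put
$$
z=\bar x-R\,(G(\bar x)-\bar y),\qquad r=L'(x;\bar\lambda)+M(z-x).
$$
Then $G(z)=\bar y$, and for every $u$,

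$$
G(u)=\bar y+B(u-z),\qquad q'(u)=r+M(u-z)-B^*\bar\lambda. \tag{5}
$$

Taylor's formula gives $G(\bar x)-\bar y=\mathcal O(\|x-\bar x\|^2)$. Moreover $r=\tau(x)+(H-M)(x-\bar x)+M(z-\bar x)$. Consequently

$$
\|z-\bar x\|+\|r\|=\mathcal O(\omega(x,M)). \tag{6}
$$

We may thus choose $\delta_0\le\alpha$ so small that $\|B-A\|\le\alpha$ and $\|z-x\|+\|r\|/\alpha<\rho$.

2) *The estimate.* The set $F=\{u: G(u)\in C,\ \|u-x\|\le\rho\}$ is compact and convex, and it contains $z$. Suppose that $u\in F$ satisfies

$$
\langle q'(u),u-z\rangle\le0. \tag{7}
$$

Then $s=u-z$ has $\|s\|\le2\rho=\alpha$ and $\bar y+Bs\in C$. By (3), (5) and (7),
$$
\alpha\|s\|^2\le\langle s,Ms\rangle-\langle\bar\lambda,Bs\rangle=\langle q'(u),s\rangle-\langle r,s\rangle\le\|r\|\,\|s\|.
$$
Together with the choice of $\delta_0$, this yields

$$
\|u-z\|\le\|r\|/\alpha\qquad\text{and}\qquad\|u-x\|<\rho. \tag{8}
$$

3) *Existence.* Let $u$ minimize $q$ over $F$. The segment from $u$ to $z$ lies in $F$, so (7) holds. By (8) the ball constraint is inactive, and $u$ is a local minimizer of $T(x,M)$.

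Any local minimizer $u$ has a multiplier. Indeed, the feasible set is convex, so $\langle q'(u),u'-u\rangle\ge0$ for all feasible $u'$. Taking $u'\in u+\ker B$ shows that $q'(u)=-B^*\mu$ for some $\mu$. Taking $u'=u+R(c-G(u))$ with $c\in C$ then gives $\langle\mu,c-G(u)\rangle\le0$. In view of (1), this is (2).

4) *The error.* Let $(u,\mu)$ be any short Kuhn-Tucker pair. By (2), (5), and (1) with $c=\bar y$,
$$
\langle q'(u),u-z\rangle=\langle\mu,\bar y-G(u)\rangle\le0 .
$$
So (7) holds, and hence so does (8). Next, (2) and (5) give $B^*(\mu-\bar\lambda)=-r-M(u-z)$. Applying $R^*$ and using (8), we find $\mu-\bar\lambda=\mathcal O(\|r\|)$. Now (4) follows from (6) and (8). □

The convergence theorem follows by iterating (4). Write $e_k=\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|$.

**Theorem 3.** *Let $f,g$ be $\mathcal C^2$, let $K$ be a closed convex cone, and let $(\bar x,\bar\lambda)$ be a Kuhn-Tucker pair of $(P)$ satisfying (H1) and (H2). Then there are $\rho,\delta>0$ with the following properties. Suppose $\|x^0-\bar x\|<\delta$, and the symmetric matrices $M^k$ satisfy $\|M^k-H\|<\delta$ for all $k$.*

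1. *The iteration with short steps is well defined: each $T(x^k,M^k)$ has a local minimizer which, with its multiplier, forms a short Kuhn-Tucker pair. Whichever short pairs are chosen as iterates, $e_{k+1}\le\frac12\|x^k-\bar x\|\le\frac12e_k$.*
2. *If $M^k\to H$, then $e_{k+1}=o(\|x^k-\bar x\|)$. In particular, both $(x^k,\lambda^k)$ and $x^k$ converge superlinearly.*
3. *If $M^k-H=\mathcal O(e_k)$, then $e_{k+1}=\mathcal O(e_k^2)$ if and only if $\tau(x^k)=\mathcal O(e_k^2)$. In that case convergence is quadratic. The condition on $\tau$ always holds if $L''(\cdot\,;\bar\lambda)$ is Lipschitz near $\bar x$.*

**Proof.** Take $\rho,\delta_0,\kappa$ from Lemma 2. As $\tau(x)=o(\|x-\bar x\|)$, there is $\delta\le\min(\delta_0,\rho/2)$ such that $\kappa\,\omega(x,M)\le\frac12\|x-\bar x\|$ whenever $\|x-\bar x\|<\delta$ and $\|M-H\|<\delta$. Statement 1 follows from Lemma 2 by induction, and
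$$
e_{k+1}\le\kappa\big(\|\tau(x^k)\|+\|M^k-H\|\,\|x^k-\bar x\|+\|x^k-\bar x\|^2\big).
$$
This gives statement 2 and the "if" part of statement 3. For the converse, rewrite the equation in (2) as
$$
\tau(x^k)=(M^k-H)(x^k-\bar x)-M^k(x^{k+1}-\bar x)-g'(x^k)^*(\lambda^{k+1}-\bar\lambda).
$$
The right hand side is $\mathcal O(e_k^2+e_{k+1})$. Finally, if $L''(\cdot\,;\bar\lambda)$ is Lipschitz near $\bar x$, Taylor's formula gives $\tau(x)=\mathcal O(\|x-\bar x\|^2)$. □

**Remarks.** 1) Since $\delta\le\rho/2$, every Kuhn-Tucker pair with $\|x^{k+1}-\bar x\|\le\rho/2$ is short. The iterates considered in [5] are therefore covered. So is the rule of choosing a step of least norm, which needs no knowledge of $\rho$.

2) If $M^k$ is positive semidefinite, no selection rule is needed. The Kuhn-Tucker points of the tangent problem are then its minimizers, and these form a convex set. By Lemma 2 this set meets the open ball $\|u-x^k\|<\rho$ and misses its boundary. Hence it lies inside the ball.

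3) Newton's choice $M^k=L''(x^k;\lambda^k)$ is included. If $e_0$ is small, the decrease of $e_k$ keeps $\|M^k-H\|<\delta$ and forces $M^k\to H$. If $f''$ and $g''$ are locally Lipschitz, statement 3 gives the quadratic rate. The control problems in [5] have polynomial data, so the amendment does not affect them. □

## 4 Comparison with Known Proofs

The proof in [5] has four stages:

- an error bound for the perturbed nonlinear Kuhn-Tucker system (Lemma 6 there);
- a rate estimate for sequences already known to converge (Lemma 7);
- existence and continuity of the step, taken from [12, Theorems 2.3 and 3.1] (Lemma 8);
- a contraction argument joining the three.

The perturbations in that proof depend on the unknown new iterate. One must therefore know beforehand that the new iterate is close to the solution, and afterwards absorb its error. In Lemma 2 the quantities $z$ and $r$ depend only on the current data. This removes both the appeal to Robinson's theorems and the absorption step.

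The self-contained proof in [6] establishes differentiable dependence of the solutions of quadratic semidefinite programs on their data. It relies on strict complementarity and on the algebra of symmetric matrices, so it does not give the theorem of [5]. Garcés, Gómez Bofill and Jarre [7] and Wang, Zhang and Zhang [13] treat the semidefinite cone under other second order conditions. Nurkanović [11] recently gave a proof without generalized equations. It concerns polyhedral constraints and takes its two key estimates from a sensitivity theorem.

Mohammadi, Mordukhovich and Sarabi [9] treat parabolically regular convex sets, including the semidefinite cone. On that class their hypotheses are weaker than (H1) and (H2). Their proof goes through second order generalized differentiation and stability theorems for Kuhn-Tucker systems, and it does not cover every closed convex cone. For cone constraints in infinite dimensions, see Alt [1].

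The individual devices of Section 3 are classical.

- The normalization argument in Lemma 1 is the usual one for second order conditions, as in [12] and [5, Lemma 6]. Coercivity on enlargements of the critical cone appears in Maurer and Zowe [8].
- Passing from an almost complementary pair to a nearby complementary one is an instance of the Brøndsted-Rockafellar principle [4].
- Minimizing over a ball and showing that the ball is inactive is a standard existence argument; see [12].
- Correcting a point by a right inverse of the constraint derivative, and deriving Lipschitz estimates from quadratic growth, are familiar from perturbation analysis [3].

What this note contributes is their combination: one comparison point and one test (7), which serve both for the constrained minimizer and for every short Kuhn-Tucker pair.

## 5 Concluding Remarks

Under surjectivity and the second order condition of [5], local convergence of SSDP follows from the single inequality (3), for any closed convex order cone and without strict complementarity. The quadratic rate requires in addition the condition on the Taylor remainder in Theorem 3, and Example 1 shows that this condition cannot be dropped. We have not addressed global convergence, weaker constraint qualifications, or second order conditions that include the curvature of the cone.
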